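# Limits of Caching for Exact Graph Fractional Fourier Transforms: Lower Bounds via Rectangular Matrix Multiplication

Claude

*Autonomous unpublished manuscript*

**Abstract**—The fast graph fractional Fourier transform of Yan et al. caches $O(L)$ matrices and then approximates the dense $N\times N$ transform of any order in $O(LN^2)$ operations. We ask whether another cache can remove the truncation error at a comparable cost. We allow arbitrary preprocessing and count online operations on real numbers at unit cost. Our lower bounds hold on every set of unitary or orthogonal graph Fourier matrices of positive Haar measure, and for Laplacians of weighted complete graphs. With a cache of $N^{2+o(1)}$ numbers, the exponent of an exact order update equals the matrix multiplication exponent $\omega$. With a finite cache of any size it is at least $5\omega/(\omega+3)$, so nearly quadratic exact updates exist if and only if $\omega=2$. For queries of $N^\mu$ equally spaced orders, $0\le\mu\le1$, an exact cost of $N^{2+o(1)}$ per order is attainable with some finite cache if and only if $1-\mu$ is at most the dual exponent of matrix multiplication. The bounds persist for branch-free arithmetic schemes of fixed size whose error tends to zero. They do not apply at a fixed positive error.

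**Index Terms**—Graph fractional Fourier transform, preprocessing, lower bounds, border rank, matrix multiplication.

## I. Introduction

The graph Fourier transform (GFT) expands a signal in the eigenvectors of a graph shift operator. The graph fractional Fourier transform (GFRFT) replaces the GFT matrix $\mathbf F$ by a real power $\mathbf F^\alpha$ [1], [2]. The order $\alpha$ is usually learned or chosen by grid search, so many powers of one matrix are needed.

Yan et al. [3] treated this as an offline–online problem. A stored eigendecomposition gives each dense operator exactly, at the price of one matrix product. Their fast transform (FGFRFT) avoids that product by combining cached integer powers of $\mathbf F$. It costs $O(LN^2)$ per order, but has normalized mean squared error of order $1/L$ on random unitary matrices. This leaves open whether an exact method can avoid the product too.

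Without preprocessing, matrix powers are as hard as matrix products, as one sees by squaring a block matrix. Nearly matching algorithms are due to Giesbrecht [4]. Karczmarz and Sankowski [5, Thm. 1.1] compute the first $N^\mu$ powers of a generic matrix over a finite field from its Frobenius form, with exponent $\mu+\omega(1,1-\mu,1)$. With preprocessing the block-matrix reduction fails, because the cache may already contain the product. Data-structure lower bounds for matrix–vector products [6] and for entries of matrix powers [7] count memory probes. Probe counts cannot exceed $O(N^2)$ here, since $\mathbf F$ itself can be read.

We instead differentiate the whole scheme twice with respect to $\mathbf F$. The second derivative of the GFRFT contains many independent rectangular matrix products, and each cached number can account for only one linear combination of their entries.

Our contributions, in the model of Section II-B, are the following.

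- We prove a tradeoff between cache size and exact online cost. It holds on every family of GFT matrices with simple spectrum and nearly full dimension.
- We extend it to branch-free arithmetic schemes of fixed size and vanishing error, even when the simple spectrum is known in advance.
- We match it, up to a factor $N^{o(1)}$, whenever the cache is at most $N^{o(1)}$ times the size of one answer. The algorithm adapts that of [5].
- For a finite cache of unrestricted size, we identify the grid size at which exact operators become available at cost $N^{2+o(1)}$ each. It is $N^{1-x_*}$, where $x_*$ is the dual exponent.

Several ideas in the proof have earlier sources. Reading tensor rank from the second-order part of a program is due to Strassen [8]. Selecting queries that share memory cells is a form of cell sampling [9]. Moving subspaces to a Borel-fixed position follows Landsberg and Michałek [10]. For the related problem of repairing matrix products with missing variables, see [11], [12].

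Section II fixes the model. Section III proves the lower bounds. Section IV gives the matching algorithm and the resulting exponents, and Section V concludes.

*Notation:* Matrices are bold, $j=\sqrt{-1}$, and $(\cdot)^H$ is the conjugate transpose. The group $\mathbb G$ is $U(N)$ or $O(N)$, with $N\ge2$, and $\dim\mathbb G$ is its real dimension. Subscripts $\xi,\eta$ denote directional derivatives, extended complex-linearly in each direction.

## II. Preliminaries

### A. GFRFT and Order Queries

Write a unitary GFT matrix as $\mathbf F=\mathbf Ve^{j\mathbf\Theta}\mathbf V^H$, where $\mathbf\Theta=\mathrm{diag}(\theta_1,\dots,\theta_N)$ and $\theta_i\in(-\pi,\pi]$. Then $\mathbf F^\alpha=\mathbf Ve^{j\alpha\mathbf\Theta}\mathbf V^H$.

Fix an integer $1\le M\le N$ and a step $0<h\le1$. A *query* is a number $\alpha\in[0,1]$, and its *answer* is the list of dense matrices
$$\mathbf F^{\alpha},\ \mathbf F^{\alpha+h},\ \dots,\ \mathbf F^{\alpha+(M-1)h}.$$
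The case $M=1$ is the order update of [3]. Larger $M$ describes a grid search.

### B. Offline–Online Schemes

A *program* is a finite sequence of steps. Each step reads a real cache cell, loads a real constant, applies a gate to two earlier values, or writes one complex output entry from two earlier values. A gate is any real-analytic function on an open subset of $\mathbb R^2$. A program that reads the set $J$ of cells thus defines an analytic map on an open subset of $\mathbb R^J$.

**Definition 1 (Scheme).** An $(S,T)$ *scheme* on $\mathcal F\subset\mathbb G$ consists of an arbitrary cache map $\mathcal F\to\mathbb R^S$ and, for each query, a countable set of programs of at most $T$ steps. It is *exact* if, for every $\mathbf F\in\mathcal F$ and every query, one of these programs returns the answer from the cache of $\mathbf F$.

The programs represent the possible execution paths, so branching, rounding and adaptive memory access are covered. Programs may depend on $\alpha$ in any way, and the cache map need not be measurable. Writing the answer forces $T\ge MN^2$.

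A scheme is *arithmetic* if it has one program per query and uses only the gates $+,-,\times,\div$. FGFRFT is an inexact arithmetic scheme with $M=1$ and $S,T=O(LN^2)$.

### C. Matrix Multiplication

The rank of a complex trilinear form is the least number of products of three linear forms that sum to it. Its border rank $\underline R$ is at most $r$ if it is a limit of forms of rank at most $r$. This condition is Zariski closed and is preserved by linear substitutions [13]. We write
$$p\odot\langle a,b,a\rangle=\sum_{l=1}^p\operatorname{tr}(\mathbf X_l\mathbf Y_l\mathbf Z_l),$$
where the three factors have sizes $a\times b$, $b\times a$ and $a\times a$.

Let $\omega(1,x,1)$ be the exponent of multiplying $N\times N^x$ by $N^x\times N$ complex matrices. It is nondecreasing and 1-Lipschitz in $x$, and equals $2$ at $x=0$ and $\omega$ at $x=1$. The *dual exponent* $x_*$ is the largest $x$ with $\omega(1,x,1)=2$. Symmetrization gives
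$$\omega(1,x,1)\ge(2+x)\,\omega/3. \tag{1}$$

For real $a>1$ and $b\ge1$, put $\Psi(a,b)=a^{\omega(1,\log_ab,1)}$. Splitting matrices into blocks gives, for $C_1,C_2\ge1$,
$$\Psi(a',b')\le C_1^2C_2\,\Psi(a,b)\quad\text{if }a'\le C_1a,\ b'\le C_2b. \tag{2}$$
For integers $a\ge2$ and $b,p\ge1$, the asymptotic sum inequality [11], [14] states that
$$p\,\Psi(a,b)\le\underline R\bigl(p\odot\langle a,b,a\rangle\bigr). \tag{3}$$

### D. Geometric Tools

We use four standard facts.

- **(G1)** The zero set of a real-analytic map on an analytic manifold is a countable union of analytic submanifolds [15].
- **(G2)** A smooth map sends the set where its differential has rank at most $\nu$ to a set of Hausdorff dimension at most $\nu$ [16, 3.4.3].
- **(G3)** A connected solvable complex algebraic group acting on a nonempty projective algebraic set has a fixed point [17, Thm. 10.4].
- **(G4)** A semialgebraic family of nonempty sets has a semialgebraic selection. A semialgebraic function on an open cube is $C^2$ on an open subset of full measure. The members of a semialgebraic family of subsets of $\mathbb R$ are unions of boundedly many points and intervals [18].

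## III. Lower Bounds for Order Updates

We first specify the families of GFT matrices. Five lemmas then turn a scheme into a matrix multiplication algorithm, and the two lower bounds follow.

### A. Rich Families of GFT Matrices

**Definition 2 (Rich family).** A set $\mathcal F\subset\mathbb G$ is *rich* if its members with simple spectrum form a set of Hausdorff dimension at least $\dim\mathbb G-N^2/11000$.

**Proposition 1 (Examples).** *For $N\ge11000$, the following families are rich:*

1. *any subset of $\mathbb G$ of positive Haar measure;*
2. *the real Laplacian GFT matrices of any positive-measure set of positive edge weightings of the complete graph, with the signs and order of the eigenvectors chosen by any rule.*

*Proof.* Each component of $\mathbb G$ contains a matrix with simple spectrum. The discriminant of the characteristic polynomial is analytic, so it vanishes only on a null set. This proves the first claim.

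The matrices in the second claim lie in
$$\mathcal L=\{\mathbf F\in O(N):\mathbf F\mathbf 1=\pm\sqrt N\,\mathbf e_i\text{ for some }i\},$$
a manifold of dimension $\dim O(N)-(N-1)$. The edge weights are a smooth function of $\mathbf F\in\mathcal L$ and the $N-1$ nonzero Laplacian eigenvalues. The domain and target of this function both have dimension $\binom N2$, so it preserves null sets. Hence the family is not null in $\mathcal L$.

A component of $\mathcal L$ is specified by $i$, the sign and the determinant. It contains a matrix $\mathbf R\oplus\mathbf W$ with simple spectrum. Here $\mathbf R$ rotates $\mathbf 1/\sqrt N$ to $\pm\mathbf e_i$ in the plane they span, and $\mathbf W\in O(N-2)$ is generic with the required determinant. So repeated eigenvalues occur only on a null subset of $\mathcal L$. ∎

### B. Auxiliary Results

**Definition 3 (Reducible form).** A trilinear form is $(d,s,r)$*-reducible* if it has border rank at most $r$ after its three arguments are restricted to suitable subspaces of codimensions at most $d$, $d$ and $s$.

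**Lemma 1 (Closedness).** *The $(d,s,r)$-reducible forms on given spaces form a Zariski-closed set. Reducibility is preserved by linear substitutions in the three arguments.*

*Proof.* We may take each subspace to have the largest permitted codimension. In local bases for the subspaces, the border-rank condition is polynomial. It therefore defines a closed subset of the product of the space of forms with three Grassmannians. Grassmannians are projective, so the projection to the space of forms is closed. For a substitution, take the preimages of the three subspaces. ∎

The *Hessian* of a $C^2$ map $G$ into a complex vector space is the trilinear form $(\xi,\eta,\zeta)\mapsto\zeta(G_{\xi\eta})$, where $\zeta$ is a complex-linear functional on the target.

**Lemma 2 (Hessian of a program).** *Let a program with $T$ steps read the cells $J$ and compute $\Phi$. For every $C^2$ map $u$ into its domain, the Hessian of $\Phi\circ u$ is $(0,|J|,2T)$-reducible at every point.*

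*Proof.* A gate $v=g(v^1,v^2)$ satisfies
$$v_{\xi\eta}=\sum_{i=1}^2(\partial_ig)\,v^i_{\xi\eta}+\sum_{i=1}^2v^i_\xi\Bigl(\sum_{i'=1}^2(\partial_i\partial_{i'}g)\,v^{i'}_\eta\Bigr).$$
Each gate thus introduces at most two new products of linear forms. By induction,
$$(\Phi\circ u)_{\xi\eta}=\sum_{i\in J}u^i_{\xi\eta}\,\mathbf w_i+\sum_{t=1}^{2T}\ell_t(\xi)\,\ell_t'(\eta)\,\mathbf w_t'$$
for some linear forms $\ell_t,\ell'_t$ and vectors $\mathbf w_i,\mathbf w'_t$. Restrict $\zeta$ to the functionals that vanish on every $\mathbf w_i$. ∎

Consider a matrix in $\mathbb G$ with simple spectrum, and let $3n\le(N-2)/2$. Fix disjoint sets $I_1,I_2,I_3$ of $n$ eigenvalue indices each. If $\mathbb G=O(N)$, choose them among the indices with $0<\theta_i<\pi$, of which there are at least $(N-2)/2$. Let $\mathbf\Theta_1,\mathbf\Theta_2,\mathbf\Theta_3$ be the corresponding diagonal blocks of $\mathbf\Theta$. For a list of orders $\beta=(\beta_m)$, define
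$$\tau_\beta(\mathbf X,\mathbf Y,\mathbf Z)=\sum_m\operatorname{tr}\bigl(\mathbf Xe^{j\beta_m\mathbf\Theta_2}\mathbf Y\mathbf Z_m\bigr),\qquad\mathbf X,\mathbf Y,\mathbf Z_m\in\mathbb C^{n\times n}.$$

**Lemma 3 (Hessian of the GFRFT).** *Let $\mathbf F(x)=\mathbf V(x)e^{j\mathbf\Theta(x)}\mathbf V(x)^H\in\mathbb G$, where $\mathbf V$ is unitary, $\mathbf\Theta$ is real diagonal, and both are smooth in a real vector $x$ near $0$. Suppose that $\mathbf\Theta(0)$ has the distinct phases fixed above and that $\mathbf F$ has differential of rank at least $\dim\mathbb G-d$ at $0$. If the Hessian of*
$$G(x)=\bigl(\mathbf V(x)e^{j\beta_m\mathbf\Theta(x)}\mathbf V(x)^H\bigr)_m$$
*at $0$ is $(0,s,r)$-reducible, then $\tau_\beta$ is $(d,s+2n^2,r)$-reducible.*

*Proof.* Write $\mathbf V(x)=\mathbf V_0e^{\mathbf B(x)}$ with $\mathbf B(0)=\mathbf 0$, and put $\mathbf\Sigma=e^{j\mathbf\Theta(0)}$.

*Step 1: choice of directions.* Let $\mathfrak g$ be the Lie algebra of $\mathbb G$. Its complex span $\mathfrak g_{\mathbb C}$ consists of all complex matrices for $U(N)$, and of the complex skew-symmetric matrices for $O(N)$. Since $\mathfrak g\cap j\mathfrak g=0$, the complex-linear map
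$$\xi\mapsto\mathbf F_\xi=\mathbf V_0\bigl([\mathbf B_\xi,\mathbf\Sigma]+j\mathbf\Sigma\mathbf\Theta_\xi\bigr)\mathbf V_0^H$$
has image of codimension at most $d$ in $\mathbf F(0)\mathfrak g_{\mathbb C}$.

Let $\hat{\mathbf X}$ be the $N\times N$ matrix with $\mathbf X$ in block $(I_1,I_2)$ and zeros elsewhere. For $O(N)$, modify it by subtracting from $\mathbf V_0\hat{\mathbf X}\mathbf V_0^H$ its transpose. This only adds a block in position $(\bar I_2,\bar I_1)$, where the bar denotes the indices of the conjugate eigenvalues. These indices are disjoint from $I_1\cup I_2\cup I_3$.

In both cases $\mathbf V_0\hat{\mathbf X}\mathbf V_0^H\in\mathfrak g_{\mathbb C}$, so $\mathbf V_0[\hat{\mathbf X},\mathbf\Sigma]\mathbf V_0^H\in\mathbf F(0)\mathfrak g_{\mathbb C}$. For $\mathbf X$ in a subspace of codimension at most $d$, we can therefore choose $\xi$ linearly in $\mathbf X$ with
$$[\mathbf B_\xi,\mathbf\Sigma]+j\mathbf\Sigma\mathbf\Theta_\xi=[\hat{\mathbf X},\mathbf\Sigma].$$
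The diagonal entries give $\mathbf\Theta_\xi=\mathbf 0$. Because the spectrum is simple, the other entries show that $\mathbf B_\xi-\hat{\mathbf X}$ is diagonal.

Define $\hat{\mathbf Y}$ and $\eta$ in the same way, with $\mathbf Y$ in block $(I_2,I_3)$.

*Step 2: the second derivative.* Put $\mathbf D_m=e^{j\beta_m\mathbf\Theta(0)}$, $\mathbf P=(e^{\mathbf B})_{\xi\eta}$ and $\mathbf Q=(e^{-\mathbf B})_{\xi\eta}$. The product rule gives
$$\mathbf V_0^H(G_m)_{\xi\eta}\mathbf V_0=\mathbf P\mathbf D_m+\mathbf D_m\mathbf Q-\mathbf B_\xi\mathbf D_m\mathbf B_\eta-\mathbf B_\eta\mathbf D_m\mathbf B_\xi+j\beta_m\mathbf D_m\mathbf\Theta_{\xi\eta}.$$
The rows $I_1$ of $\mathbf B_\xi$ are supported on $I_1\cup I_2$, and the columns $I_3$ of $\mathbf B_\eta$ on $I_2\cup I_3$. The rows $I_1$ of $\mathbf B_\eta$ are supported on $I_1$, and the columns $I_3$ of $\mathbf B_\xi$ on $I_3$. The $(I_1,I_3)$ block is therefore
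$$\mathbf P_{13}e^{j\beta_m\mathbf\Theta_3}+e^{j\beta_m\mathbf\Theta_1}\mathbf Q_{13}-\mathbf Xe^{j\beta_m\mathbf\Theta_2}\mathbf Y. \tag{4}$$

*Step 3: removal of the first two terms.* Impose the $2n^2$ linear conditions
$$\sum_me^{j\beta_m\mathbf\Theta_3}\mathbf Z_m=\mathbf 0,\qquad\sum_m\mathbf Z_me^{j\beta_m\mathbf\Theta_1}=\mathbf 0.$$
Multiply (4) by $-\mathbf Z_m$, take traces and sum over $m$. Since $\mathbf P$ and $\mathbf Q$ do not depend on $m$, the result is $\tau_\beta$. Thus, on subspaces of codimensions at most $d,d,2n^2$, the form $\tau_\beta$ is a linear substitution in the Hessian. Lemma 1 completes the proof. ∎

**Lemma 4 (Equally spaced orders).** *Let $\mathbf\Delta=\mathrm{diag}(z_1,\dots,z_n)$ have distinct entries, and let $K\ge2p-1$ and $Kq\le n$. If $\sum_{m=0}^{K-1}\operatorname{tr}(\mathbf X\mathbf\Delta^m\mathbf Y\mathbf Z_m)$ is $(d,s,r)$-reducible, then so is $p\odot\langle n,q,n\rangle$.*

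*Proof.* Choose disjoint sets $\Gamma_1,\dots,\Gamma_q$ of $K$ indices each. For $i\in\Gamma_g$, put
$$w_i=\prod_{i'\in\Gamma_g\setminus\{i\}}(z_i-z_{i'})^{-1}.$$
By Lagrange interpolation, $\sum_{i\in\Gamma_g}w_iz_i^t$ equals $0$ for $0\le t<K-1$ and $1$ for $t=K-1$.

Let $\mathbf X'_l,\mathbf Y'_l,\mathbf Z'_l$, $1\le l\le p$, be the variables of $p\odot\langle n,q,n\rangle$. Let $\mathbf X'(t)$ and $\mathbf Y'(t)$ be the matrix polynomials of degree less than $p$ that take the values $\mathbf X'_l$ and $\mathbf Y'_l$ at $t=l$. For $\epsilon\ne0$ and $i\in\Gamma_g$, substitute as follows:

- column $i$ of $\mathbf X$ is column $g$ of $\epsilon^{1-K}w_i\mathbf X'(\epsilon z_i)$;
- row $i$ of $\mathbf Y$ is row $g$ of $\mathbf Y'(\epsilon z_i)$;
- $\mathbf Z_m=\epsilon^m\sum_ll^{K-1-m}\mathbf Z'_l$.

The remaining columns and rows are zero. In group $g$, the term that involves $\mathbf Z_m$ and the coefficients of $t^\rho$ in $\mathbf X'$ and $t^\sigma$ in $\mathbf Y'$ carries the factor
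$$\epsilon^{\rho+\sigma+m+1-K}\sum_{i\in\Gamma_g}w_iz_i^{\rho+\sigma+m}.$$
As $\epsilon\to0$, this tends to $1$ if $m=K-1-\rho-\sigma$ and to $0$ otherwise. That value of $m$ is available because $\rho+\sigma\le2p-2$. For it, $l^{K-1-m}=l^\rho l^\sigma$, so the limiting form is $\sum_l\operatorname{tr}(\mathbf X'(l)\mathbf Y'(l)\mathbf Z'_l)$. Apply Lemma 1. ∎

**Lemma 5 (Removal of the constraints).** *If $p\odot\langle3a,3b,3a\rangle$ is $(d,s,r)$-reducible with $d\le pab/6$ and $s\le pa^2/6$, then*
$$\underline R\bigl(\lceil p/2\rceil\odot\langle a,b,a\rangle\bigr)\le r.$$

*Proof.* The triples of subspaces of codimensions $d,d,s$ that witness reducibility form a nonempty closed subset of a product of Grassmannians. This set is preserved by the symmetries
$$(\mathbf X_l,\mathbf Y_l,\mathbf Z_l)\mapsto(\mathbf A_l\mathbf X_l\mathbf B_l^{-1},\ \mathbf B_l\mathbf Y_l\mathbf C_l^{-1},\ \mathbf C_l\mathbf Z_l\mathbf A_l^{-1}),$$
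where $\mathbf A_l,\mathbf B_l,\mathbf C_l$ are invertible and upper triangular. These form a connected solvable group. By (G3), some witnessing triple is invariant.

In each of the three spaces, the diagonal symmetries act on the matrix units with distinct characters. Each invariant subspace is therefore spanned by matrix units. By triangularity, if it contains the unit $(i,i')$ of summand $l$, it contains all units of that summand in rows at most $i$ and columns at least $i'$.

Divide each matrix into $3\times3$ equal blocks. If a unit of the central block is missing from the subspace, then the whole lower-left block is missing. For $\mathbf X$ this happens in at most $d/(ab)\le p/6$ summands, and likewise for $\mathbf Y$. For $\mathbf Z$ it happens in at most $s/a^2\le p/6$ summands. At least $p/2$ summands keep all three central blocks, and restricting to those blocks gives the claim. ∎

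### C. Exact Schemes

**Theorem 1 (Cache–time tradeoff).** *There is an absolute constant $c>0$ such that every exact $(S,T)$ scheme on a rich family satisfies*
$$T\ge c\,M\,N^{\omega(1,1-\lambda,1)},\qquad N^\lambda=\min\Bigl\{N,\ \max\Bigl\{M,\ \frac{\min(S,T)}{N^2}\Bigr\}\Bigr\}. \tag{5}$$

*Proof. Step 1: parameters.* Put $\Lambda=N^\lambda$ and
$$a=\Bigl\lfloor\frac{N-2}{18}\Bigr\rfloor,\quad n=3a,\quad d=\Bigl\lfloor\frac{N^2}{11000}\Bigr\rfloor,\quad k=\Bigl\lceil\frac{5508\Lambda}M\Bigr\rceil,\quad K=kM.$$
Then $5508\Lambda\le K\le5509\Lambda$. If $N<11000$ or $K>a$, then $N/\Lambda$ is bounded by an absolute constant. In that case (5) follows from $T\ge MN^2$ and $\omega(1,x,1)\le2+x$.

Otherwise $a\ge N/21$ and $\Lambda<N$, so $\min(S,T)\le\Lambda N^2$. Put
$$p=\lceil K/2\rceil,\qquad b=\lfloor a/K\rfloor\ge a/(2K),\qquad s=\min(S,T)+2n^2.$$
These numbers satisfy
$$d\le a^2/24\le pab/6,\qquad s\le459\Lambda a^2\le pa^2/6. \tag{6}$$
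For a tuple $\boldsymbol\alpha=(\alpha_1,\dots,\alpha_k)$, let $\beta(\boldsymbol\alpha)$ be the list of the $K$ orders $\alpha_i+lh$, where $1\le i\le k$ and $0\le l<M$.

*Step 2: a regular instance.* Take any $k$ rational queries and one program for each. Their concatenation computes an analytic map $\Phi$ of the cells $u$ that it reads. Let $\mathcal W$ be the set of triples $(u,\mathbf V,\mathbf\Theta)$, with $u$ in the domain of $\Phi$, $\mathbf V$ unitary and $\mathbf\Theta$ real diagonal, such that
$$\mathbf Ve^{j\mathbf\Theta}\mathbf V^H\in\mathbb G,\qquad\Phi(u)=\bigl(\mathbf Ve^{j\beta_m\mathbf\Theta}\mathbf V^H\bigr)_m. \tag{7}$$
By (G1), $\mathcal W$ is a countable union of analytic manifolds. On each of them, consider the map $(u,\mathbf V,\mathbf\Theta)\mapsto\mathbf Ve^{j\mathbf\Theta}\mathbf V^H$. Call a matrix *exceptional* if it is the image of a point where this map has rank less than $\dim\mathbb G-d$.

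There are countably many choices of queries, programs and manifolds. By (G2), all exceptional matrices together have Hausdorff dimension at most $\dim\mathbb G-d-1$. The rich family therefore contains a nonexceptional matrix $\mathbf F_0$ with simple spectrum. Fix its eigendecomposition and the sets $I_1,I_2,I_3$.

*Step 3: queries that share their cells.* For each rational query, choose a program that is correct for $\mathbf F_0$. The cache has finitely many subsets. So there is an infinite set $\mathcal A$ of rational queries whose chosen programs all read the same set $J$, and $|J|\le\min(S,T)$.

Let $\boldsymbol\alpha\in\mathcal A^k$. The cached values of $\mathbf F_0$ and its eigendecomposition give a point of the corresponding set $\mathcal W$. This point lies on one of the manifolds of Step 2, and the rank there is at least $\dim\mathbb G-d$. In local coordinates $x$ on that manifold, (7) reads $G(x)=\Phi(u(x))$ with $u$ analytic. Lemmas 2 and 3 give
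$$\tau_{\beta(\boldsymbol\alpha)}\text{ is }(d,s,2kT)\text{-reducible for all }\boldsymbol\alpha\in\mathcal A^k. \tag{8}$$

*Step 4: extraction of matrix products.* By Lemma 1, the $(d,s,2kT)$-reducible forms are the common zeros of a set of polynomials. For each such polynomial $f$, the function $f(\tau_{\beta(\boldsymbol\alpha)})$ is entire in $\boldsymbol\alpha$ and vanishes on $\mathcal A^k$. The set $\mathcal A$ has an accumulation point. The identity theorem, applied to one variable at a time, extends (8) to all $\boldsymbol\alpha\in\mathbb C^k$.

Choose $\alpha_i=(i-1)h/k$. The orders become $mh/k$ for $0\le m<K$. The matrix $\mathbf\Delta=e^{j(h/k)\mathbf\Theta_2}$ has distinct entries because $0<h/k\le1$. Lemma 4 with $q=3b$, followed by Lemma 5 and (6), yields
$$\underline R\bigl(\lceil p/2\rceil\odot\langle a,b,a\rangle\bigr)\le2kT.$$
Since $\lceil p/2\rceil\ge kM/4$, inequality (3) gives $T\ge M\Psi(a,b)/8$. Finally, $N\le21a$ and $N/\Lambda\le42\cdot5509\,b$. By (2), $N^{\omega(1,1-\lambda,1)}=\Psi(N,N/\Lambda)$ is at most a constant times $\Psi(a,b)$. This proves (5). ∎

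**Remark 1 (Integer powers).** Suppose $M\ge5508\max(1,S/N^2)$. Then the proof works with $\Lambda=K=M$ and $k=1$, since $s\le459\max(1,S/N^2)a^2\le pa^2/6$. It needs only the query $\alpha=0$, and no analytic continuation. With $h=1$ and $M=N^\mu$, producing the single list $\mathbf I,\mathbf F,\dots,\mathbf F^{M-1}$ thus takes $\Omega(N^{\mu+\omega(1,1-\mu,1)})$ steps. Over $\mathbb C$, the exponent of [5] is therefore optimal even when the cache is a small constant fraction of the size of the answer.

### D. Schemes With Vanishing Error

The *error* of an arithmetic scheme is the supremum of its entrywise error over all matrices in the family and all queries. In the next theorem the spectrum is fixed. The numbers $e^{j\alpha\theta_i}$ are then available as constants, so the bound does not come from the cost of exponentials.

**Theorem 2 (Error floor).** *Fix $N,M,h,S,T$, and let $\mathcal F$ be the conjugacy class in $\mathbb G$ of a matrix with simple spectrum. If (5) fails, then there is $\epsilon>0$ such that every arithmetic $(S,T)$ scheme on $\mathcal F$ has error at least $\epsilon$.*

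*Proof.* Suppose there are schemes with errors $\epsilon_\nu\to0$. Keep the parameters of Step 1 of Theorem 1, so that we may assume $d\ge N$. It suffices to prove (8) for some infinite $\mathcal A\subset[0,1]$, because Step 4 then gives (5).

*Step 1: fixed programs.* Up to their constants, there are finitely many arithmetic programs with $S$ cells and at most $T$ steps. Pass to a diagonal subsequence along which the program of each rational query is eventually fixed up to its constants. Choose an infinite set $\mathcal A$ of rational queries whose eventual programs read the same set $J$. Fix $\boldsymbol\alpha\in\mathcal A^k$. For large $\nu$, the concatenated program is $\Phi(\kappa_\nu,u)$, where $\Phi$ is a fixed rational map and $\kappa_\nu$ lists the constants.

The class $\mathcal F$ is a semialgebraic manifold of codimension at most $N$. Parametrize an open part of it by a smooth semialgebraic chart $\mathbf F(x)$ on the open unit cube. On $\mathcal F$, each power $\mathbf F^{\beta_m}$ is a fixed polynomial in $\mathbf F$. Hence $G(x)=(\mathbf F(x)^{\beta_m})_m$ is smooth and semialgebraic.

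By (G4), there is a semialgebraic map $u(\kappa,\epsilon,x)$ that selects cache values at which the program is defined and has error at most $\epsilon$, whenever such values exist. Put $u_\nu(x)=u(\kappa_\nu,\epsilon_\nu,x)$. The maps
$$E_\nu(x)=\Phi(\kappa_\nu,u_\nu(x))-G(x)$$
belong to one semialgebraic family and tend to zero uniformly.

*Step 2: convergence of derivatives.* Let real functions $f_\nu$ from one semialgebraic family tend to zero in measure. Set their partial derivatives to zero where these do not exist. The derivatives again belong to one semialgebraic family.

On a line parallel to the $i$th axis, the set where $|f_\nu|\le\delta^2$ and $|\partial_if_\nu|\ge\delta$ consists of at most $C$ points and intervals. By (G4), $C$ is independent of $\nu$, $\delta$ and the line. The mean value theorem bounds the length of each interval by $2\delta$. The set $\{|\partial_if_\nu|\ge\delta\}$ thus has measure at most $2C\delta+o(1)$. Since $\delta$ is arbitrary, $\partial_if_\nu\to0$ in measure.

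*Step 3: passage to the limit.* Apply Step 2 twice to the real coordinates of $E_\nu$. Along a subsequence, all second derivatives of $E_\nu$ tend to zero almost everywhere. Choose such a point $x_0$ at which each $u_\nu$ is locally $C^2$. By Lemmas 1 and 2, the Hessian of $G$ at $x_0$ is $(0,|J|,2kT)$-reducible.

The spectrum is simple, so $\mathbf F(x)$ has smooth eigenvectors near $x_0$, and Lemma 3 applies. The form $\tau_{\beta(\boldsymbol\alpha)}$ depends on the spectrum but not on $x_0$. This proves (8). ∎

**Remark 2 (Fixed accuracy).** Theorem 2 gives no explicit value of $\epsilon$, and that value must be small. For $M=1$, one can cache powers of $\log\mathbf F$, whose norm is at most $\pi$, and truncate the series of $\exp(\alpha\log\mathbf F)$. This gives error $\epsilon$ with $S,T=O(N^2\log(1/\epsilon))$. So no superquadratic lower bound holds at fixed accuracy.

## IV. Matching Algorithm and Complexity Analysis

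### A. Exact Evaluation on a Grid

The following construction is the polynomial-matrix method of Karczmarz and Sankowski [5], written in the eigenbasis. We add a real offset $\alpha$ and a treatment of repeated eigenvalues.

**Proposition 2 (Upper bound).** *There is an exact scheme on all of $U(N)$ with $S=O(N^2)$. Each query uses $O(M)$ matrix products of shape $\langle N,\lceil N/M\rceil,N\rangle$ and $O(MN^2\log^2N)$ other operations.*

*Proof.* Put $q=\lceil N/M\rceil$, $z_i=e^{jh\theta_i}$ and $\gamma_i=e^{j\alpha\theta_i}$. Then
$$\mathbf F^{\alpha+lh}=\sum_i\gamma_iz_i^l\,\mathbf v_i\mathbf v_i^H.$$
Interpolation at $M$ nodes takes $O(M\log^2N)$ operations. So does computing the first $2M$ sums $\sum_iy_iz_i^m$ over $M$ nodes, since these are the Taylor coefficients of $\sum_iy_i/(1-z_it)$ [13].

*Offline phase.* Store the eigendecomposition. From each eigenspace, remove blocks of $q$ eigenvectors for as long as possible. This produces at most $M$ blocks. Sort the remaining eigenvectors by phase and deal them cyclically into $q$ groups $\Gamma_g$. Each group has at most $M$ members, and its nodes $z_i$ are distinct.

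*Online phase.* Form the projector of each block with one matrix product. For each entry, the contribution of these projectors at $l=0,\dots,M-1$ is a list of power sums over at most $M$ nodes.

For the groups, interpolate the $N\times q$ polynomial $\sum_{\rho<M}\mathbf P_\rho t^\rho$ whose $g$th column equals $\mathbf v_i$ at $t=z_i$ for each $i\in\Gamma_g$. For $0\le m\le2M-2$, let $\mathbf W_m$ be the $q\times N$ matrix with $g$th row $\sum_{i\in\Gamma_g}\gamma_iz_i^m\mathbf v_i^H$. All these matrices cost $O(N^2\log^2N)$ in total.

The groups contribute $\sum_\rho\mathbf P_\rho\mathbf W_{\rho+l}$ to $\mathbf F^{\alpha+lh}$. This is the coefficient of $t^{M-1+l}$ in
$$\Bigl(\sum_\rho\mathbf P_\rho t^{M-1-\rho}\Bigr)\Bigl(\sum_m\mathbf W_mt^m\Bigr).$$
Evaluate both factors at $O(M)$ roots of unity, multiply the values, and interpolate each entry by the fast Fourier transform. ∎

### B. Complexity Analysis

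**Theorem 3 (Online exponents).** *Fix $\mu\in[0,1]$, let $M=\lfloor N^\mu\rfloor$, and consider exact schemes on rich families as $N\to\infty$.*

1. *With a cache of size $MN^{2+o(1)}$, the optimal cost per order $T/M$ is $N^{\omega(1,1-\mu,1)+o(1)}$.*
2. *With any finite cache, $T/M\ge N^{1+\omega(1,1-\mu,1)/2-o(1)}$. For $M=1$, moreover, $T\ge N^{5\omega/(\omega+3)-o(1)}$.*
3. *A cost of $N^{2+o(1)}$ per order is attainable with some finite cache if and only if $\mu\ge1-x_*$. In that case a cache of size $O(N^2)$ suffices. For $M=1$ the condition is $\omega=2$.*

*Proof.* In the first case $\lambda=\mu+o(1)$, so Theorem 1 matches Proposition 2.

For the second claim, write $T=MN^{2+\kappa}$ with $\kappa\ge0$. Then $\lambda\le\mu+\kappa$. Theorem 1 and the Lipschitz property give
$$2+\kappa\ge\omega(1,1-\mu,1)-\kappa-o(1),$$
which is the first inequality. For $M=1$, using (1) instead gives $2+\kappa\ge(3-\kappa)\omega/3-o(1)$. This rearranges to $2+\kappa\ge5\omega/(\omega+3)-o(1)$.

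By the second claim and Proposition 2, a cost of $N^{2+o(1)}$ per order is attainable exactly when $\omega(1,1-\mu,1)=2$. This is the condition $1-\mu\le x_*$. ∎

Table I collects the bounds.

**Table I. Exponent of the exact online cost per order on rich families**

| Orders per query | Cache size | Lower bound | Upper bound |
|---|---|---|---|
| $1$ | $N^{2+o(1)}$ | $\omega$ | $\omega$ |
| $1$ | any finite | $5\omega/(\omega+3)$ | $\omega$ |
| $N^\mu$ | $N^{2+\mu+o(1)}$ | $\omega(1,1-\mu,1)$ | $\omega(1,1-\mu,1)$ |
| $N^\mu$ | any finite | $1+\omega(1,1-\mu,1)/2$ | $\omega(1,1-\mu,1)$ |

**Remark 3 (Current values).** Recent preprints give $\omega\le9/4$ [19] and $x_*\ge1/2$ [20]. The matching bound $x_*\le1/2$ is reported in [21], where it is attributed to Vassilevska Williams. We have not checked these results, and none of our theorems depends on them. Granting them, the threshold in Theorem 3 is $\sqrt N$ orders. They also imply $\omega>2$. An exact single-order update then needs $N^{2+\delta}$ operations for an absolute $\delta>0$ and all large $N$, whatever is cached.

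## V. Conclusion

FGFRFT replaces a matrix product by a short combination of cached matrices and accepts a truncation error. On rich families and in unit-cost real arithmetic, removing that error brings the matrix product back. No cache of $N^{o(1)}$ dense matrices lowers the exponent of an exact update, and no finite cache removes more than half of its excess over $2$. On a grid of orders, nearly quadratic cost per exact operator begins at the dual-exponent threshold.

Two questions remain open. The single-order exponent with an unrestricted cache lies between $5\omega/(\omega+3)$ and $\omega$, and we do not know its value. Sparse graphs form families of low dimension, which our argument does not cover.
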